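# Approximate IPA: Simple Estimators That Are Unbiased Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient formulas derived from fluid models are often evaluated on sample paths of discrete queues, where they are regarded as biased approximations. Wardi and Cassandras bounded the error of one such formula, the count of lossy busy periods, in the $G/D/1/k$ queue. This paper shows that the formula is an exact subgradient of the loss volume on every sample path. For random service times that are new better than used (NBU), it is an unbiased subgradient of the expected loss. Both statements hold for arbitrary arrivals and extend, jointly in all buffer sizes, to tandem and fork-join networks with blocking. In that generality the NBU condition is also necessary. For the single queue we replace the earlier error bound by the best one obtainable from the idle periods and the loss pattern, extend it to NBU service, and find the exact long-run error under Poisson arrivals. We also prove that stochastic approximation with this estimator eventually stays within one unit of an optimal buffer size.

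## I. Introduction

Infinitesimal Perturbation Analysis (IPA) estimates the gradient of a performance function from one trajectory of a discrete event system [1], [2]. It does not apply directly to an integer parameter such as a buffer size. A common remedy is to derive the gradient formula in a Stochastic Flow Model (SFM) and evaluate it on the trajectory of the discrete system [3]. For the loss volume of a queue, this amounts to counting the busy periods in which a loss occurs.

Wardi and Cassandras [4] called this procedure *approximate IPA* and asked when it can be trusted. For the $G/D/1/k$ queue they bounded its distance from the true finite difference by means of the number of lossy busy periods that follow a short idle period. They did not prove convergence of the resulting optimization algorithm, and they noted that their argument might not carry over to networks. Approximate pathwise gradients have since been used for regulation and buffer control [5], [6], but we know of no sharper analysis of this error.

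This paper shows that the estimator has an exact meaning. It is the slope of a line that supports the loss function at the current buffer size, so it bounds the loss at *every* other buffer size. We prove this for a class of networks, pathwise for constant service times and in the mean for NBU service times.

The closest related results concern convexity. Concavity of throughput in the buffer sizes is known for exponential service [7], for PERT-type service [8], [9], and, by work of Rajan and Agrawal, for NBU service [10]. Convexity of fluid loss is proved in [11], and network calculus represents the loss as a supremum of terms that are affine in the buffer size [12]. Our main inequality implies convexity, which we do not claim as new. The contribution is to identify a supporting slope, computed from a single trajectory, and to show that in the single queue it is the SFM formula. We use three established ideas: the recursions of event graphs [13], the propagation of perturbations along critical paths [1], [2] (see [14] for fluid marked graphs), and the comparison of a used service time with a new one.

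Section II sets up the problem and recalls the known bound. Section III proves the main result for networks, and Section IV derives sharp error bounds for the single queue. Section V treats the optimization problem of [4], and Section VI concludes.

## II. Problem Setting and Preliminary Results

Consider an initially empty first-come-first-served queue with one server and room for $k\ge1$ jobs, including the job in service. A total of $M$ jobs arrive during $[0,t_f]$. The arrival times may have any joint law with $\mathbb EM<\infty$, and they may coincide. Service times are positive, iid and independent of the arrivals, with distribution function $F$ and finite mean $s$. Departures precede simultaneous arrivals, and a busy period ends whenever a departure empties the queue.

Let $n(k)$ be the number of lost jobs, $L(k):=s\,n(k)$ the loss volume, and $\ell(k):=\mathbb EL(k)$. A busy period is *lossy* if a job is lost in it. Let $N=N(k)$ be the number of lossy busy periods. The SFM estimator and its errors are
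$$
L_c'(k):=-sN(k),\qquad E(k):=|\Delta L(k)-L_c'(k)|,\qquad \mathcal E(k):=\frac{E(k)}{|L_c'(k)|},
$$
where $\Delta L(k):=L(k+1)-L(k)$. For constant service times, Proposition 1 of [4] states that
$$
E(k)\le sN_s, \tag{1}
$$
where $N_s$ counts the lossy busy periods that follow an idle period shorter than $s$. With Poisson arrivals and load $\rho$, the ratio $N_s/N$ tends to $1-e^{-\rho}$ for every $k$. Thus (1) allows a large relative error however large the buffer is.

Write $\bar F=1-F$. The law $F$ is *new better than used* (NBU) if
$$
\bar F(u+v)\le\bar F(u)\bar F(v)\quad\text{for all }u,v\ge0. \tag{2}
$$
Equivalently, $F_u\ge F$ whenever $\bar F(u)>0$, where $F_u(v):=1-\bar F(u+v)/\bar F(u)$ is the law of the remaining service time at age $u$. Examples are the constant, uniform, exponential and Erlang laws, and all laws with increasing failure rate.

We use two standard facts.

*Distributional transform* [15]. Let $X$ have distribution function $G$, and let $U$ be an independent uniform variable on $(0,1)$. Then $Y=(1-U)G(X^-)+UG(X)$ is uniform and $X=G^{-1}(Y)$ w.p.1, where $G^{-1}(y)=\inf\{x:G(x)\ge y\}$.

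*Robbins–Siegmund theorem* [16]. Let $V_i,\zeta_i\ge0$ be adapted, let $\beta_i\ge0$ be summable constants, and suppose that $\mathbb E(V_{i+1}\mid\mathcal F_i)\le(1+\beta_i)V_i+\beta_i-\zeta_i$. Then, w.p.1, $V_i$ has a finite limit and $\sum\zeta_i<\infty$.

## III. General Case: Networks with Blocking

Consider a finite directed graph with node set $V$, whose nodes are *gates* and *stations*. Arc $p$ initially holds $k_p\in\{0,1,\ldots\}$ tokens, and in this section $k=(k_p)$ is a vector. A node is ready when each of its input arcs holds a token.

- A ready station takes one token from each input arc and starts a service. When the service ends, it puts one token on each output arc. Every station has a designated loop, whose tokens are its servers.
- A gate receives an external arrival stream. If it is ready when a job arrives, it admits the job, takes one token from each input arc, and at once puts one on each output arc. Otherwise the job is lost.

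A finite buffer is a pair of opposite arcs, holding its jobs and its free places. The model therefore includes tandem and fork-join networks with blocking, and window flow control.

We call $k$ *admissible* if every directed cycle holds a token and every station with nonconstant service times has one server. The service times $S_j(m)>0$, $m\ge1$, of station $j$ have law $F_j$. They are mutually independent, across stations as well, and independent of the arrivals.

Gate $j$ has $M_j$ arrivals, at times $\tau_j(1)\le\cdots\le\tau_j(M_j)$ in $[0,t_f]$, with $\mathbb EM_j<\infty$. The joint law of the arrival streams is otherwise arbitrary. Put $\tau_j(m)=\infty$ for $m>M_j$, and let $A_j(t)$ be the number of arrivals strictly before $t\in[0,\infty]$.

Let $R_j(m)$ be the time at which the tokens for the $m$th operation of node $j$ are available, and let $D_j(m)$ be the time at which that operation is completed. With $D_j(m)=0$ for $m\le0$,
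$$
R_j(m)=\max\big(\{0\}\cup\{D_i(m-k_p):p=(i,j)\}\big). \tag{3}
$$
At a station,
$$
D_j(m)=R_j(m)+S_j(m). \tag{4}
$$
At a gate, let $J_j(m)$ be the arrival index of the $m$th admitted job, with $J_j(0)=0$. Then
$$
J_j(m)=1+\max\{J_j(m-1),A_j(R_j(m))\},\qquad D_j(m)=\tau_j(J_j(m)). \tag{5}
$$
An infinite time means that the operation never occurs. The recursion is evaluated by increasing $m$ and, for fixed $m$, in an order compatible with the token-free arcs, which form no cycle. Inductions on $(j,m)$ follow this order.

At a gate $q$, the sequence $J_q(m)-m$ is nondecreasing. For $m\ge\bar m:=1+\max_jM_j$ it equals $n_q(k)$, the number of jobs lost at $q$.

The estimator is defined by attaching to each operation a vector with one coordinate per arc. Let $e_p$ be the unit vector of arc $p$, and fix an order of the arcs for breaking ties.

**Definition 1.** Set $\pi_j(0)=0$, and define the *stamp* $\pi_j(m)$ by the first of the following rules that applies.

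1. If $j$ is a gate and $J_j(m)=J_j(m-1)+1$, then $\pi_j(m)=\pi_j(m-1)$.
2. If $R_j(m)=0$, then $\pi_j(m)=0$.
3. Otherwise $\pi_j(m)=\pi_i(m-k_p)+e_p$, where $p=(i,j)$ is the first arc attaining the maximum in (3).

For a gate $q$, put $\Pi_q(k):=\pi_q(\bar m)$. $\square$

**Remark 1.** The vector $\Pi_q(k)$ counts how often each arc occurs in the chain of waits leading to the last loss at $q$. It can be found by storing one pointer per operation and following the pointers backwards once. No distributional information is needed. Each nonzero stamp is an earlier stamp plus at most one unit vector, so $\|\pi_j(m)\|_1\le|V|m$. In particular, $\Pi_q(k)$ is integrable.

Fix admissible vectors $k$ (nominal) and $k'$ (perturbed), and let $\delta:=k'-k$. Both systems have the same arrivals, and primes mark the quantities of the perturbed one. Define
$$
\phi_j(m):=m+\langle\pi_j(m),\delta\rangle .
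$$
Under the three rules of Definition 1 we have, respectively,
$$
\phi_j(m)=\phi_j(m-1)+1,\qquad \phi_j(m)=m,\qquad \phi_j(m)=\phi_i(m-k_p)+k_p'. \tag{6}
$$
In the third case $m-k_p\ge1$, because $R_j(m)>0$. Hence $\phi_j(m)\ge1$ for all $m\ge1$. We compare nominal operation $m$ with perturbed operation $\phi_j(m)$.

**Lemma 1.** Suppose that for every station $j$ and every $1\le m\le\bar m$, with $m'=\phi_j(m)$,
$$
R_j(m)\le R_j'(m')<D_j(m)\quad\Longrightarrow\quad D_j'(m')\ge D_j(m). \tag{7}
$$
Then, at every gate $q$,
$$
n_q(k')\ge n_q(k)-\langle\Pi_q(k),k'-k\rangle. \tag{8}
$$

*Proof.* We show by induction, for $m\le\bar m$, that $D_j'(\phi_j(m))\ge D_j(m)$ at every node and that $J_j'(\phi_j(m))\ge J_j(m)$ at every gate. At a gate, the second inequality implies the first. Write $m'=\phi_j(m)$.

If rule 1 applies, then (5) and (6) give
$$
J_j'(m')\ge J_j'(\phi_j(m-1))+1\ge J_j(m-1)+1=J_j(m).
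$$
Under the other two rules, $R_j'(m')\ge R_j(m)$. This is trivial for rule 2. For rule 3, (3) and (6) give
$$
R_j'(m')\ge D_i'(m'-k_p')=D_i'(\phi_i(m-k_p))\ge D_i(m-k_p)=R_j(m).
$$
If $j$ is a gate, then, since rule 1 does not apply,
$$
J_j(m)=1+A_j(R_j(m))\le1+A_j(R_j'(m'))\le J_j'(m').
$$
If $j$ is a station, then either $R_j'(m')\ge D_j(m)$ or (7) applies. In both cases $D_j'(m')\ge D_j(m)$, which completes the induction.

Finally,
$$
n_q(k')\ge J_q'(\phi_q(\bar m))-\phi_q(\bar m)\ge J_q(\bar m)-\bar m-\langle\Pi_q(k),\delta\rangle,
$$
and this is (8). $\blacksquare$

Condition (7) always holds at a station with constant service times. At other stations we cannot simply copy $S_j(m)$ to position $\phi_j(m)$, because $\phi_j$ depends on the service times and need not be one-to-one. The NBU property resolves this.

**Lemma 2.** If every $F_j$ is NBU, then the two systems can be constructed on one probability space, each with its correct law, so that (7) holds w.p.1.

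*Proof.* Condition on the arrivals, and let the nominal service times $S$ be given. Let $\mathcal P$ be the finite set of pairs $(j,m')$ in which $j$ has nonconstant service times and $1\le m'\le\bar m(1+|V|\,\|\delta\|_\infty)$. By Remark 1, $\mathcal P$ contains all the pairs at such stations that occur in (7). Service times with larger indices do not affect (7) and are drawn independently.

*Step 1: causality.* Fix a finite $t$ and one of the two systems. Suppose that some service times are changed, possibly to or from $\infty$. Suppose also that each changed service, begun at its old starting time, would end after $t$ with both its old and its new duration. We claim that every $R_j(m)$ or $D_j(m)$ that is at most $t$, before or after the change, is unaffected. So are the stamps of services started by $t$, and the stamps and indices $J_j(m)$ of admissions made by $t$.

This follows by induction. If $R_j(m)\le t$ in either version, then all the terms of (3) are at most $t$ in that version, so they and their stamps agree. If $D_j(m)\le t$ at a station, then $R_j(m)\le t$ and this service is not a changed one. If $D_j(m)\le t$ at a gate, then $R_j(m)\le t$ and $D_j(m-1)\le t$, so the inputs to (5) and to Definition 1 agree.

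*Step 2: construction.* Let $U_1,U_2,\ldots$ be independent uniform variables, independent of $S$. We assign the times $S_j'(m')$, $(j,m')\in\mathcal P$, one per round.

In round $r$, evaluate the perturbed recursion with all unassigned times set to $\infty$. Select the unassigned pair $(j_r,m_r')$ with the smallest starting time, breaking ties in a fixed order, and call that time $t_r$. The pair and $t_r$ are functions of the *history* $H_{r-1}$, the list of earlier assignments.

Apply Step 1 with $t=t_r$, or with every finite $t$ if $t_r=\infty$. It shows that later assignments neither alter this starting time nor move another unassigned start below it. Therefore $t_1\le t_2\le\cdots$, and $t_r=R'_{j_r}(m_r')$ in the completed system.

Say that round $r$ is *matched* with the nominal service $(j,m)$, $m\le\bar m$, if
$$
j=j_r,\qquad \phi_j(m)=m_r',\qquad R_j(m)\le t_r<D_j(m).
$$
A round has at most one match, since station $j_r$ has one server. A service is matched with at most one round, since each pair is selected once.

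In an unmatched round, assign the value $F_{j_r}^{-1}(U_r)$. In a matched round, let $u=t_r-R_j(m)$ and $w=S_j(m)-u$ be the age and the remaining time of the nominal service. Assign the value $F_j^{-1}(Y)$, where
$$
Y=(1-U_r)F_{j,u}(w^-)+U_rF_{j,u}(w). \tag{9}
$$
If this value is undefined or lies outside $(0,\infty)$, assign 1 instead. Step 3 shows that this has probability zero.

*Step 3: a matched round.* Fix $r$ and $(j,m)$, and let $\Omega$ be the event that they are matched. Let $\mathcal G$ be generated by $U_1,\ldots,U_{r-1}$ and by all nominal service times other than $S_j(m)$.

Run the construction again with $S_j(m)$ replaced by $\infty$, stopping if a round is matched with $(j,m)$. Mark the quantities of this run by a star. Let $\Omega^*$ be the event that it stops at round $r$, and let $u^*$ be the age at that round. Then $\Omega^*$ is $\mathcal G$-measurable, and so are $u^*$ and $H_{r-1}^*$ on $\Omega^*$. We claim that
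$$
\Omega=\Omega^*\cap\{S_j(m)>u^*\}, \tag{10}
$$
and that $u=u^*$ and $H_{r-1}=H_{r-1}^*$ on this event.

Suppose that one side of (10) occurs. Let $t=t_r$ if it is the left side, and $t=t_r^*$ otherwise. By Step 1, the two nominal trajectories and their stamps agree up to $t$. In the run that defines $t$, the rounds before $r$ occur at times at most $t$ and are not matched with $(j,m)$. The outcome of such a round depends only on the preceding history, its uniform variable, the nominal trajectory up to $t$, and a service time other than $S_j(m)$. By induction on the rounds, the two histories agree through round $r-1$. Round $r$ is then matched with $(j,m)$ in both runs, at the same age. This proves the claim.

Since $S_j(m)$ is independent of $\mathcal G$, (10) shows that $w$ has law $F_{j,u^*}$ given $\mathcal G$ and $\Omega$. Under this conditioning, the variable $Y$ in (9) is uniform by the distributional transform, so the assigned value has law $F_j$. Moreover, $F_{j,u^*}\ge F_j$ by the NBU property, and hence w.p.1
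$$
F_j^{-1}(Y)\ge F_{j,u^*}^{-1}(Y)=w.
$$
Thus $D_j'(m_r')\ge t_r+w=D_j(m)$. The premise of (7) says exactly that the round which selects $(j,\phi_j(m))$ is matched with $(j,m)$. So (7) holds w.p.1.

*Step 4: the law of $S'$.* The history $H_{r-1}$ and the event that round $r$ is unmatched are jointly independent of $U_r$. Combining this with Step 3, summed over $(j,m)$, shows that the value assigned in round $r$ has law $F_{j_r}$ given $H_{r-1}$.

The same conditional laws would arise if our selection rule were used to read the entries of an array of independent service times. The final history determines the array, so $S'$ has the required product law. This holds for every realization of the arrivals, and hence $S'$ is independent of them. $\blacksquare$

We can now state the main result of the paper.

**Proposition 1.** Let $k$ and $k'$ be any admissible vectors, and let $q$ be a gate.

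1. If all service times are constant, then (8) holds on every sample path.
2. If every $F_j$ is NBU, then
$$
\mathbb En_q(k')\ \ge\ \mathbb En_q(k)-\langle\mathbb E\Pi_q(k),\,k'-k\rangle . \tag{11}
$$
3. If a law $F$ on $(0,\infty)$ is not NBU, then (11) fails for some $k,k'$ in a network with one gate, deterministic arrivals, and one station with law $F$.

*Proof.* Part 1 follows from Lemma 1. Part 2 follows by taking expectations in (8) under the coupling of Lemma 2.

For part 3, choose $u,v>0$ that violate (2). Take a gate 0, a single-server station 1, an arc $(1,0)$ with one token, and an arc $p=(0,1)$ that has priority in ties. Let $k_p=1$ and $k_p'=0$. The nominal system is a queue of capacity 2 in which one job starts service at time 0. The perturbed system is an empty queue of capacity 1. Three jobs arrive at time $u$, and three more at time $u+v$.

The perturbed queue admits one job at $u$, and a second at $u+v$ with probability $F(v)$. Hence $\mathbb En_0(k')=4+\bar F(v)$.

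In the nominal queue, a batch that finds 0, 1 or 2 jobs loses 1, 2 or 3 jobs, respectively. By Definition 1, it raises the $p$-coordinate of the gate's stamp by one if it finds the queue empty, and leaves it unchanged otherwise. A batch therefore adds 3 to $n_0(k)+\Pi_0(k)_p$ if it finds the queue full, and 2 otherwise. Only the second batch can find it full, which happens with probability $\bar F(u+v)+F(u)\bar F(v)$. So (11) reads
$$
4+\bar F(v)\ge4+\bar F(u+v)+F(u)\bar F(v).
$$
This is (2) at $(u,v)$, which is false. $\blacksquare$

Thus $-\Pi_q(k)$ is an unbiased subgradient of the expected loss at $k$, for every finite horizon and every load.

## IV. Case Study: $G/G/1/k$ Queue

From now on $k$ is again a scalar. The queue of Section II is the network with a gate 0, a single-server station 1, a token-free arc $(0,1)$, and an arc $(1,0)$ with $k$ tokens. We give $(0,1)$ priority in ties.

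**Lemma 3.** The $(1,0)$-coordinate of $\Pi_0(k)$ equals $N(k)$.

*Proof.* Write $\pi_j(m)$ for this coordinate only. We show by induction that:

- $\pi_0(m)$ is the number of busy periods that have had a loss before the $m$th admission, or all the lossy ones if there is no such admission;
- for an admitted job $m$, $\pi_1(m)$ is the number of lossy busy periods preceding its own.

If job $m$ opens a busy period, then $D_0(m)\ge D_1(m-1)$ and $\pi_1(m)=\pi_0(m)$. Otherwise $\pi_1(m)=\pi_1(m-1)$. This gives the second assertion.

If no job is lost between admissions $m-1$ and $m$, then $\pi_0(m)=\pi_0(m-1)$. Otherwise these losses occur while job $m-k$ is in service, so they belong to its busy period, and rule 3 gives $\pi_0(m)=\pi_1(m-k)+1$. Losses after the last admission are covered in the same way. This gives the first assertion. $\blacksquare$

Let $b(k):=\Delta\ell(k)-\mathbb EL_c'(k)$ be the bias relative to the forward difference.

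**Corollary 1.** If the service times are constant, then on every sample path and for all $k,k'\ge1$,
$$
L(k')\ge L(k)+L_c'(k)(k'-k). \tag{12}
$$
Consequently,
$$
L_c'(k)\le\Delta L(k)\le L_c'(k+1)\qquad\text{and}\qquad\sum_{j\ge k}E(j)\le sN(k). \tag{13}
$$
If $F$ is NBU, then (12) and (13) hold with $L$, $L_c'$, $E$, $N$ replaced by $\ell$, $\mathbb EL_c'$, $b$, $\mathbb EN$.

*Proof.* Proposition 1 and Lemma 3 give (12). Applying it to the pairs $(k,k+1)$ and $(k+1,k)$ gives the first part of (13). Hence $0\le E(j)\le s(N(j)-N(j+1))$, and the sum telescopes. The argument for the means is the same. $\blacksquare$

In the worst case, (1) bounds the single error $E(k)$ by $sN(k)$. By (13), this quantity bounds the sum of the errors at all buffer sizes from $k$ upward.

We next sharpen (1) using only the trajectory at $k$. Let $y_i$ be the total idle time accumulated before the $i$th lossy busy period. Let $P$ be the largest number of the points $y_1,\ldots,y_N$ that can be chosen at mutual distances of at least $s$. One timer suffices to compute $P$: count the first lossy period, and then each lossy period that comes at least $s$ units of idle time after the last one counted. For $i\ge2$, let $\mathcal I_i$ be the list of the lengths of the idle periods between lossy periods $i-1$ and $i$.

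**Proposition 2.**

1. If the service times are constant, then
$$
E(k)\le s(N-P)\le sN_s. \tag{14}
$$
The first bound is the best possible in terms of the idle periods and the loss pattern. For every $k$, every finite sequence of idle lengths, and every choice of which busy periods are lossy, some arrival sequence with these data attains equality.

2. If $F$ is NBU, then
$$
0\le b(k)\le s\,\mathbb E\sum_{i=2}^{N}\ \prod_{I\in\mathcal I_i}\bar F(I), \tag{15}
$$
with equality on the right when $F$ is exponential.

*Proof of part 1.* Let $W$ and $W'$ be the unfinished work in the queues with capacities $k$ and $k+1$, and let both queues drain after $t_f$. They admit a job if and only if it finds $W\le(k-1)s$ and $W'\le ks$, respectively.

Put $Z=W'-W$. An arrival lowers $Z$, by $s$, only if the nominal queue alone admits it, and this requires $Z>s$. Between arrivals, $Z$ decreases only while $W=0<W'$. Therefore $Z\ge0$, and a positive $Z$ can return to zero only after a positive amount of nominal idle time. Just after a nominal loss we have $Z>0$: either the perturbed queue admitted the job, or $W'>ks\ge W$.

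Let $y(t)$ be the nominal idle time up to $t$. Consider a busy period $[t_0,t_1]$ of the perturbed queue, in which it admits $g$ more jobs than the nominal queue. Both queues are empty just before its first arrival and just after its last departure. Hence $y(t_1)-y(t_0)=gs$.

If the $i$th lossy nominal period lies in $[t_0,t_1]$, then $y(t_0)\le y_i<y(t_1)$. The second inequality is strict because $Z$ must return to zero. A half-open interval of length $gs$ contains at most $g$ points at mutual distances of at least $s$. Every nominal busy period lies in a perturbed one, so summing over the latter gives
$$
P\le n(k)-n(k+1).
$$
By (13), $E(k)=s\big(N-n(k)+n(k+1)\big)$, and the first bound in (14) follows. The $N-N_s$ lossy periods that follow idle periods of length at least $s$ have points $y_i$ at mutual distances of at least $s$. Hence $P\ge N-N_s$, which is the second bound.

To attain equality, form each lossy period from $k+1$ simultaneous arrivals and each other busy period from one arrival. Separate the periods by the prescribed idle lengths. By induction, $Z\le s$ throughout, and the following holds. A single job is admitted by both queues. A batch that finds $Z>0$ has $k$ jobs admitted by each. A batch that finds $Z=0$ has one more job admitted by the perturbed queue, and sets $Z=s$. Successive extra admissions are thus separated by at least $s$ units of idle time. So $n(k)-n(k+1)\le P$, and equality holds.

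*Proof of part 2.* The lower bound is in Corollary 1. For the upper bound, consider an auxiliary queue of capacity $k+1$ with a flag. The flag is initially 0, is set to 1 when the content reaches $k+1$, and is reset to 0 when the queue empties. If an arrival finds the flag at 1 and exactly one job present, the current service is restarted with a fresh service time. Let $\tilde n$ be the number of jobs that this queue loses.

The content minus the flag evolves as the nominal queue. Indeed, it takes values in $\{0,\ldots,k\}$, it increases at an arrival unless it equals $k$, and each of its busy periods starts with a fresh service. The auxiliary queue can therefore be built from the nominal trajectory by attaching an independent service time to each idle period. A flag at 1 is reset in an idle period of length $I$ exactly when the attached time is at most $I$.

The auxiliary queue saves one job whenever the flag moves from 0 to 1, and the flag is at 1 at the end of every lossy period. So one job is saved in the first lossy period. One is saved in the $i$th unless the flag survives all the idle periods in $\mathcal I_i$. Hence
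$$
\mathbb E\tilde n=\mathbb E\Big(n(k)-N+\sum_{i=2}^N\prod_{I\in\mathcal I_i}\bar F(I)\Big).
$$

It remains to show that $\mathbb En(k+1)\le\mathbb E\tilde n$. Fix the arrivals, and let $c_r$ be the expected loss when restarts are allowed only at the first $r$ arrivals. Then $c_0$ is the mean of $n(k+1)$ and $c_M$ is the mean of $\tilde n$.

The systems that define $c_{r-1}$ and $c_r$ agree until arrival $r$, and they differ only if a restart is due there. After that arrival both are ordinary queues. By the monotonicity of (3)–(5), their losses are the same nondecreasing function of the remaining time of the current service, when the later service times are held fixed. Given the past, that remaining time has law $F_u$ in the first system, where $u$ is the age, and law $F$ in the second. The NBU property gives $c_{r-1}\le c_r$, with equality for exponential $F$. Thus $c_0\le c_M$. $\blacksquare$

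For constant service times the sum in (15) is at most $N_s$, so (15) extends (1), in the mean, to NBU service. The gain in (14) can be as large as possible. Suppose that every lossy period is preceded by a long idle period, a single job, and a short idle period, in that order. Then (1) gives $E(k)\le sN$, while (14) gives $E(k)=0$.

**Remark 2.** The proof of (1) in [4] uses the identity $\Delta L(k)=-sN_1$, where $N_1$ counts the "type-1 events" defined there. That identity can fail, because the larger queue may reject a job that the smaller one admits. Take $k=s=1$ and arrivals at $0,\ 0.1,\ 1.5,\ 2.2,\ 2.7$. The arrivals at $0.1$ and $2.2$ are both type-1 events, but $n(1)=2$ and $n(2)=1$. Our proof does not use the identity, and (14) confirms that (1) is true.

For Poisson arrivals the long-run error can be found exactly, without the NBU assumption.

**Proposition 3.** Suppose that the arrivals are Poisson with rate $\lambda$, and let $B_k$ be the long-run fraction of jobs lost at capacity $k$. Then, w.p.1,
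$$
\lim_{t_f\to\infty}\mathcal E(k)=B_{k+1}.
$$

*Proof.* Let $\rho=\lambda s$. At capacity $k$, let $\nu_k$ be the mean number of jobs served in a busy period, and let $p_k>0$ be the probability that the period is lossy. We have $\nu_k<\infty$, because $k$ consecutive services without an arrival empty the queue. By Wald's identity, a regeneration cycle has mean length $(1+\rho\nu_k)/\lambda$. The renewal-reward theorem gives
$$
1-B_k=\frac{\nu_k}{1+\rho\nu_k},\qquad \frac{N(k)}{t_f}\to\frac{\lambda p_k}{1+\rho\nu_k}. \tag{16}
$$

Start a busy period at capacities $k$ and $k+1$ together, with the same arrivals and the same sequence of services. The contents agree until the first loss, and then differ by one until the smaller queue empties. If a loss occurred, the larger queue is then left with one job that is just starting service. Its remaining busy period is a fresh copy of a whole one. Hence $\nu_{k+1}=\nu_k+p_k\nu_{k+1}$, and
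$$
B_k-B_{k+1}=\frac{\nu_{k+1}-\nu_k}{(1+\rho\nu_k)(1+\rho\nu_{k+1})}=\frac{p_k}{1+\rho\nu_k}\,(1-B_{k+1}).
$$
Since $n(k)/t_f\to\lambda B_k$, this and (16) give $\Delta L(k)/L_c'(k)\to1-B_{k+1}$. $\blacksquare$

## V. Application to Buffer Optimization

The problem studied in [4] is to minimize $f(k):=\ell(k)+ak$, where $a>0$ is the cost of a buffer unit. The algorithm proposed there keeps a real variable $\theta_i$ and simulates the queue at a nearest integer $k_i$. It computes $h_i=a+L_c'(k_i)$, and obtains its step $d_i$ by truncating $\lambda_ih_i$ to a fixed interval $[-r,r]$. The step sizes $\lambda_i>0$ satisfy $\sum\lambda_i=\infty$ and $\sum\lambda_i^2<\infty$. To keep the buffer size positive, we take $\theta_1\ge1$ and
$$
\theta_{i+1}=\max\{1,\theta_i-d_i\}.
$$

**Corollary 2.** Suppose that $F$ is NBU, that $\mathbb EM^2<\infty$, and that the iterations use independent copies of the arrivals and services. Then the minimizers of $f$ form an integer interval $\{k_-,\ldots,k_+\}$, and w.p.1 the distance from $\theta_i$ to $[k_--\frac12,k_++\frac12]$ tends to zero. In particular, $k_i$ is eventually within one unit of a global minimizer.

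*Proof.* Let $h(k)=a+\mathbb EL_c'(k)$. By Corollary 1, $h(k)\le\Delta f(k)\le h(k+1)$. Thus $f$ is convex, and since it tends to infinity, its minimizers form a finite interval. Moreover, there is a $c>0$ such that $h(k)\ge c$ for $k>k_+$ and $h(k)\le-c$ for $k<k_-$.

Let $z_i$ be $\theta_i$ minus its projection on $[k_--\frac12,k_++\frac12]\cap[1,\infty)$. Then $z_ih(k_i)\ge c|z_i|$ and $|z_{i+1}|\le|z_i-d_i|$. The truncation satisfies $|d_i|\le\lambda_i|h_i|$ and $|d_i-\lambda_ih_i|\le\lambda_i^2h_i^2/r$. Since $N\le M$, the conditional second moments of $h_i$ are uniformly bounded. Hence, for some constant $C$, with $\mathcal F_i$ denoting the past before run $i$,
$$
\mathbb E(z_{i+1}^2\mid\mathcal F_i)\le z_i^2-2c\lambda_i|z_i|+C\lambda_i^2(1+z_i^2).
$$
By the Robbins–Siegmund theorem, $z_i^2$ converges and $\sum\lambda_i|z_i|<\infty$. Since $\sum\lambda_i=\infty$, the limit is zero. $\blacksquare$

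The experiments in [4] use an $M/D/1/k$ queue with $\rho=0.9$, and they report that the estimated derivative changes sign between $k=6$ and $k=7$. By Corollary 1, such a sign change of $h$ implies that 6 or 7 is a global minimizer.

The size of the error in that example follows from Proposition 3. The classical recursion [17]
$$
\nu_1=1,\qquad \nu_k=\sum_{j=0}^{k-1}e^{-\rho}\frac{\rho^j}{j!}\,\nu_{k+1-j}
$$
gives $\nu_7\approx7.307$. The long-run relative error at $k=6$ is therefore $B_7\approx0.036$, whereas (1) guarantees only $1-e^{-0.9}\approx0.59$.

## VI. Conclusions

The count of lossy busy periods is a biased estimator of the forward difference of the loss, but under NBU service it is an unbiased subgradient. The same holds for its critical-path extension to networks with blocking, and no larger class of service laws has this property in all such networks. For the single queue we obtained an optimal pathwise error bound, its counterpart for random service, and a convergence guarantee for the optimization algorithm.

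The network model allows losses only where jobs enter, has no routing decisions, and permits several servers only at stations with constant service times. Whether a simple unbiased subgradient exists without these restrictions is left open.

## References

[1] Y. C. Ho, M. A. Eyler, and T. T. Chien, "A gradient technique for general buffer storage design in a production line," *Int. J. Production Research*, vol. 17, 1979.

[2] Y. C. Ho and X. R. Cao, *Perturbation Analysis of Discrete Event Dynamic Systems*, Kluwer, 1991.

[3] C. G. Cassandras, Y. Wardi, B. Melamed, G. Sun, and C. G. Panayiotou, "Perturbation analysis for online control and optimization of stochastic fluid models," *IEEE Trans. Automatic Control*, vol. 47, 2002.

[4] Y. Wardi and C. G. Cassandras, "Approximate IPA: Trading unbiasedness for simplicity," arXiv:1308.0717, 2013.

[5] Y. Wardi, C. Seatzu, X. Chen, and S. Yalamanchili, "Performance regulation of event-driven dynamical systems using infinitesimal perturbation analysis," arXiv:1601.03799, 2016.

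[6] E. Che, J. Dong, and H. Namkoong, "Differentiable discrete event simulation for queuing network control," arXiv:2409.03740, 2024.

[7] V. Anantharam and P. Tsoucas, "Stochastic concavity of throughput in series of queues with finite buffers," *Adv. Applied Probability*, vol. 22, 1990.

[8] F. Baccelli and Z. Liu, "Comparison properties of stochastic decision free Petri nets," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[9] Y. Dallery, Z. Liu, and D. Towsley, "Equivalence, reversibility, symmetry and concavity properties in fork-join queueing networks with blocking," *J. ACM*, vol. 41, 1994.

[10] R. Rajan and R. Agrawal, "Concavity of queueing systems with NBU service times," *Adv. Applied Probability*, vol. 30, 1998.

[11] K. Kumaran, M. Mandjes, and A. Stolyar, "Convexity properties of loss and overflow functions," CWI Report PNA-R0207, 2002.

[12] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, Springer, 2001.

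[13] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

[14] Y. Wardi, A. Giua, and C. Seatzu, "IPA for continuous stochastic marked graphs," *Automatica*, vol. 49, 2013.

[15] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *J. Statistical Planning and Inference*, vol. 139, 2009.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[17] V. M. Abramov, "On a property of a refusals stream," *J. Applied Probability*, vol. 34, 1997.
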